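\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times,amssymb,amsmath,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Law}{Law}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\mM}{\mathscr M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[1]{\langle #1 \rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

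\title{A L\'evy--Khintchine Theorem \\ for Random Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averages of i.i.d.\ random maximal monotone operators obey a strong law of large numbers. Having proved this, Salim asked whether these operators have a universal distribution that plays the role of the Gaussian.

We answer the question in finite dimension. We find all nondegenerate limit laws of sums of i.i.d.\ random monotone operators, without any moment or smoothness assumption. Each limit is, in a unique way, the sum of a deterministic operator, a Gaussian affine map with skew-symmetric linear part, and a compensated Poisson series of operators. We then classify the limits obtained by rescaling a single i.i.d.\ sequence around the zeros of its averages. The zeros of these limits include the stable laws, the extreme value laws and Smirnov's laws for quantiles. Under a second moment bound only the Gaussian noise survives, whatever the regularity of the mean operator. We apply these results to empirical risk minimization.
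\end{abstract}

\section{Introduction}

Maximal monotone operators give a common form to the optimality conditions of convex programs, saddle point problems and variational inequalities~\cite{BC,RW}. When such a problem is built from data, its operator is an average $\overline{A_n}$ of i.i.d.\ random monotone operators~\cite{Att,BH}. Salim~\cite{Sal} proved that $\overline{A_n}$ converges almost surely to its Aumann mean, and asked whether random monotone operators have a universal distribution. His law of large numbers has since been extended to spaces of nonpositive curvature~\cite{Pis}, and finite sample bounds are available for bounded operators~\cite{ADS}. To our knowledge, the question about distributions has remained open.

Limit laws are known for the zeros of many particular random operators. Gaussian noise drives convex M-estimators with a twice differentiable risk~\cite{Hab,Nie,Bru}, as well as generalized equations whose random part is single valued and regular~\cite{KR,DDJ}. Nonstandard rates appear in~\cite{Kni98}, and Ferger~\cite{Fer} extended Smirnov's classification for quantiles~\cite{Smi} to convex criteria on the line. Heavy tails and random constraints produce Poisson-driven limits instead~\cite{DKL,Kni01,Che}. In another direction, infinitely divisible random compact convex sets were described by Gin\'e and Hahn~\cite{GH}, and strictly stable laws on cones by Davydov, Molchanov and Zuyev~\cite{DMZ}. These last two works are our closest models, but they require a continuous addition. The sum of maximal monotone operators is discontinuous and need not be maximal. Their values are unbounded or empty, and their domains are random.

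In this paper, we determine the limit laws in $\bR^d$. We call a random operator nondegenerate when its independent copies satisfy the usual qualification condition for a maximal sum. Our main result, Theorem~\ref{th:LK}, states that the nondegenerate limits of i.i.d.\ triangular arrays are exactly the operators
\[
X(x)=T(x)+G+Sx+\text{a compensated Poisson series of operators},
\]
where $T$ is deterministic and $(G,S)$ is a Gaussian pair with $S^\top=-S$. The series is absent exactly when no single summand remains visible in the limit. Thus $T+G+S$ is the analogue of the Gaussian. Theorem~\ref{th:stable} finds the analogues of the stable laws, and Theorem~\ref{th:clt} is the central limit theorem that accompanies the law of large numbers of~\cite{Sal}. The main tool is a Korn-type inequality, which bounds the distance from an operator to the skew affine maps by a nonnegative \emph{additive} functional.

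Section~\ref{sec:back} collects background and constructs the limits. Section~\ref{sec:res} states the theorems and examines their assumptions. Section~\ref{sec:proof} contains the proofs, Section~\ref{sec:erm} treats empirical risk minimization, and Section~\ref{sec:ccl} lists what remains open.

\section{Background}
\label{sec:back}

Throughout, $H=\bR^d$, and balls are closed with positive radius. We write $\hat H=H\cup\{\infty\}$ for the one-point compactification, where $\infty$ is absorbing for addition and $|\infty|=+\infty$. The symbols $\sim$ and $\Rightarrow$ denote equality and convergence in law. For Poisson processes, weak convergence and infinitely divisible vectors we refer to~\cite{Kal}.

\subsection{Maximal monotone operators}

Let $\mM$ be the Polish space of maximal monotone operators on $H$, with the topology of pointwise convergence of the resolvents $J_\sA=(I+\sA)^{-1}$. We set
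\[
Z(\sA)=\sA^{-1}(0),\qquad D(\sA)=\inter\dom\sA,\qquad \mM^\circ=\{\sA\in\mM: D(\sA)\ne\emptyset\}.
\]
Let $\sA[x]\in\hat H$ be the element of least norm of $\sA(x)$, with $\sA[x]=\infty$ if $\sA(x)=\emptyset$. The point $x$ is \emph{regular} for $\sA$ if $\sA(x)$ has at most one element. The normal cone of a closed convex set $C$ and the projection onto it are $N_C$ and $P_C$. The following facts are in~\cite[Chapter 12]{RW} and~\cite{BC}.

\begin{enumerate}[(M1)]
\item The set $C=\overline{\dom\sA}$ is convex and $\ri C\subset\dom\sA$. Moreover $J_{\gamma\sA}\to P_C$ as $\gamma\downarrow0$, and $J_{\gamma\sA}\to P_{Z(\sA)}$ as $\gamma\uparrow\infty$ if $Z(\sA)\neq\emptyset$.
\item If $\dom\sA\cap D(\sB)\ne\emptyset$, then $\sA+\sB$ is maximal.
\item Lebesgue almost every point is regular. A regular point of $\dom\sA$ belongs to $D(\sA)$, and $\sA[\cdot]$ is continuous there.
\item Convergence in $\mM$ is set convergence of the graphs. Hence the relation $v\in\sA(x)$ is closed in $(\sA,x,v)$, and $\sA\mapsto|\sA[x]|$ is lower semicontinuous. The operators whose graph meets a given compact set form a compact set.
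\end{enumerate}

The next lemma is essentially standard (compare~\cite{AA,RW}). We prove it in the form that we need.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}[(i)]
\item Let $v_i\in\sA(x_i)$ for $i\le p$. If the convex hull of the $x_i$ contains the ball $B(x,\eta)$, then $x\in D(\sA)$ and $\eta|v|\le\max_i|v_i||x_i-x|$ for all $v\in\sA(x)$.
\item If $\sA,\sB\in\mM$ have their domains in a closed convex set $C$ and $\sA(x)\cap\sB(x)\ne\emptyset$ on $\ri C$, then $\sA=\sB$. A monotone map defined on a dense subset of a nonempty open convex set $D$ has exactly one extension in $\mM$ with domain in $\overline D$.
\item For $\sA\in\mM^\circ$, we have $\sA_n\to\sA$ if and only if $\sA_n[x]\to\sA[x]$ in $\hat H$ for a.e.\ $x$. The convergence then holds at every regular point of $\sA$. Moreover, for compact $K\subset D(\sA)$ and large $n$, $K\subset D(\sA_n)$ and the sets $\sA_n(K)$ are uniformly bounded.
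\item Let $\sA^i_n\to\sA^i$ for $i\le p$, with $\bigcap_iD(\sA^i)\ne\emptyset$. Then $\sum_i\sA^i_n[x]\to\sum_i\sA^i[x]$ whenever $x$ is regular for every $\sA^i$, and $\sum_i\sA^i_n\to\sum_i\sA^i$.
\item If $Z(\sA)=\{z\}$ and $\eta>0$, then $\emptyset\ne Z(\sB)\subset B(z,\eta)$ for all $\sB$ near $\sA$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use (M1) and $\eta|v|\le\max_i\ps{v,x_i-x}\le\max_i\ps{v_i,x_i-x}$.

(ii) Let $b\in\sA(a)$, $b'\in\sB(a')$, $m=(a+a')/2$ and $o\in\ri C$. For $t\in(0,1]$, put $m_t=m+t(o-m)$ and pick $c_t\in\sA(m_t)\cap\sB(m_t)$. By monotonicity,
\[
\ps{b,a-m_t}+\ps{b',a'-m_t}\ge2t\ps{c_t,m-o}\ge2t\ps{c_1,m-o}.
\]
Letting $t\downarrow0$ gives $\ps{b-b',a-a'}\ge0$, so $\sA=\sB$ by maximality. To extend a monotone map, add $N_{\overline D}$ to any maximal extension. Two extensions share a value at each point of $D$, by (i) and closedness of the graphs, so they are equal.

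(iii) Suppose $\sA_n\to\sA$. The set $K$ is interior to the convex hull of finitely many points of $\dom\sA$. Approximating corresponding points of $\gph\sA$ by points of $\gph\sA_n$, we get the last claim from (i). Finite cluster points of $\sA_n[x]$ lie in $\sA(x)$, which gives convergence at regular points. Conversely, a.e.\ convergence makes $(\sA_n)$ relatively compact, with cluster points in $\mM^\circ$. A cluster point $\sB$ then satisfies $\sB[\cdot]=\sA[\cdot]$ a.e., so $\sB=\sA$ by (ii).

(iv) For large $n$, all the $\sA_n^i$ are bounded by some $M$ on a ball $B(o,\eta)$. For $v\in\sA^i_n(x)$, monotonicity between $x$ and $o+\eta v/|v|$ gives
\[
\ps{v,x-o}\ge\eta|v|-M(|x-o|+\eta).
\]
Summing over $i$ shows that the sum tends to $\infty$ as soon as one term does. Both claims now follow from (iii).

(v) Apply (iii) and (M4) to the inverse operators at the regular point $0$.
\end{proof}

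A \emph{rigid field} is a map $x\mapsto b+Sx$ with $S^\top=-S$. These maps form a finite dimensional space $\cR$, on which we fix a Euclidean norm. Adding a rigid field preserves maximal monotonicity, and is jointly continuous. For a ball $B$, let $\pi_B$ be the orthogonal projection of $L^2(B;H)$ onto $\cR$. We put $\pi_B\sA=\pi_B(\sA[\cdot])$ if $B\subset D(\sA)$, and $\pi_B\sA=0$ otherwise. Finally, $\|\sA\|_K\in[0,\infty]$ is the essential supremum of $|\sA[x]|$ on $K$. It bounds $|\sA[x]|$ at all regular points of $\inter K$.

\subsection{Random monotone operators}

A random monotone operator is a random variable in $\mM$. A finite sum of such variables is measurable when it is a.s.\ maximal~\cite{Att,Sal}. Given countably many $\sigma$-finite measures on $\mM$, Fubini's theorem shows that a.e.\ $x$ is regular for almost every operator under each of them. We call such points \emph{generic}, the measures being all those involved in the argument at hand.

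For a nonempty open convex set $D$, let $\mM_D=\{\sA\in\mM^\circ:D(\sA)\subset D\}$. This is a closed subset of the open set $\mM^\circ$. If $E\subset D$ is countable and dense, the Borel map $\sA\mapsto(\sA[x])_{x\in E}$ is injective on $\mM_D$ by Lemma~\ref{lem:basic}(ii). By the Lusin--Souslin theorem, a finite measure on $\mM_D$ is therefore determined by its images under the maps $\sA\mapsto\sA|_F:=(\sA[x])_{x\in F}$, for finite $F\subset E$.

\begin{definition}
A random monotone operator $X$ is \textbf{nondegenerate} if
\[
\sup_{x\in H}\bP(x\in D(X))=1.
\]
\end{definition}

Let $A$ be a random monotone operator on a probability space $(\Xi,\mu)$. A \emph{representation} of $(x,v)$ is a map $\varphi\in L^1(\mu;H)$ with $\varphi(s)\in A(s)(x)$ a.e.\ and $\int\varphi\,d\mu=v$. The pairs that have a representation form the graph of the \emph{mean operator} $\cA$. As in~\cite{Sal}, $A$ is \emph{integrable} if $\cA$ is maximal. We write $\overline{A_n}=\frac1n\sum_{k\le n}A(\xi_k)$, where the $\xi_k$ are i.i.d.\ with law $\mu$.

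\subsection{L\'evy triples}

Fix a continuous map $\tau:\hat H\to H$ with $\tau(v)=v$ for $|v|\le1$. For each nonempty open convex set $D$, fix a ball $B\subset D$ and put
\[
\chi(\sA)=\pi_B\big(\tau\circ\sA[\cdot]\big)\in\cR .
\]
This truncated rigid part is bounded, and it is continuous on $\mM^\circ$.

\begin{definition}
A \textbf{L\'evy triple} $(T,Q,\nu)$ consists of an operator $T\in\mM^\circ$, a covariance $Q$ on $\cR$, and a Borel measure $\nu$ on $\mM_D\setminus\{N_{\overline D}\}$, where $D=D(T)$, such that
\begin{gather}
\int\big(1\wedge\|\sA-\chi(\sA)\|_K+|\chi(\sA)|^2\big)\,d\nu<\infty\quad\text{for all compact }K\subset D,\label{eq:L1}\\
\inf_{x\in D}\nu\{\sA:x\notin D(\sA)\}=0.\label{eq:L2}
\end{gather}
\end{definition}

By~\eqref{eq:L1}, $\nu$ is $\sigma$-finite. Let $\Pi=\sum_i\delta_{\sA_i}$ be a Poisson process with intensity $\nu$, and let $W$ be an independent centered Gaussian rigid field with covariance $Q$. The operator attached to the triple is
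\begin{equation}
\label{eq:LK}
X=T+W+\int\chi\,d(\Pi-\nu)+\sum_i\big(\sA_i-\chi(\sA_i)\big).
\end{equation}

Let us give this formula its meaning. The integral is an ordinary compensated Poisson integral in $\cR$. By~\eqref{eq:L1}, the norms $\|\sA_i-\chi(\sA_i)\|_K$ are a.s.\ summable once finitely many are removed. Hence $D'=D\cap\bigcap_iD(\sA_i)$ is open and convex, and the series converges in $L^\infty_{\rm loc}(D')$. For $x\in D$,
\begin{equation}
\label{eq:dom}
\bP(x\in D')=\exp\big(-\nu\{x\notin D(\sA)\}\big)>0,
\end{equation}
so $D'\ne\emptyset$ a.s.\ by~\eqref{eq:L2}. We define $X$ as the extension given by Lemma~\ref{lem:basic}(ii), with $D(X)=D'$. It is the a.s.\ limit of the partial sums by Lemma~\ref{lem:basic}(iii), so it is measurable. It is nondegenerate, and~\eqref{eq:LK} holds in $\hat H$ at generic points.

For $t>0$, let $X^t$ have the triple $(tT,tQ,t\nu)$. The sum of independent copies of $X^s$ and $X^t$ has the law of $X^{s+t}$. Moreover, $t\mapsto\Law(X^t)$ is continuous. To see this, build every $X^t$ from $\sqrt t\,W$ and the points with mark at most $t$ of one Poisson process with intensity $\nu\otimes dt$, and apply Lemma~\ref{lem:basic}(iii).

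\section{Main results}
\label{sec:res}

We first state the three theorems, and then examine their assumptions.

\begin{theorem}[L\'evy--Khintchine theorem for random monotone operators]
\label{th:LK}
For a nondegenerate random monotone operator $X$, the following are equivalent.
\begin{enumerate}[(a)]
\item There are integers $k_n\to\infty$ and, for each $n$, i.i.d.\ random monotone operators $A_{n,1},\dots,A_{n,k_n}$ whose sum $S_n$ is a.s.\ maximal, such that $S_n\Rightarrow X$.
\item For every $k$, $X$ has the law of a sum of $k$ i.i.d.\ random monotone operators.
\item $X$ has the law~\eqref{eq:LK} for some L\'evy triple $(T,Q,\nu)$.
\end{enumerate}
The triple is unique. In (a), we have $\nu=0$, that is $X\sim T+W$, if and only if
\begin{equation}
\label{eq:negl}
\max_{k\le k_n}|A_{n,k}[x]|\to0\quad\text{in probability, for a.e.\ }x\in D(T).
\end{equation}
\end{theorem}

We call $T+W$ a \emph{Gaussian monotone operator}. However nonlinear the summands are, at most $d(d+1)/2$ random parameters survive under~\eqref{eq:negl}, and the limiting domain is deterministic.

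We turn to a single i.i.d.\ sequence, observed at the scale at which the zeros of its sums fluctuate. The answer involves the following one-parameter groups $(g_t)_{t>0}$, where $\beta,\kappa\in\bR$ and $e\in H$:
\begin{equation}
\label{eq:group}
(g_t\sA)(x)=
\begin{cases}
t^\beta\sA\big(e+t^\kappa(x-e)\big)&\text{if }\kappa\ne0,\\
t^\beta\sA(x+e\log t)&\text{if }\kappa=0.
\end{cases}
\end{equation}

\begin{theorem}[Stable monotone operators]
\label{th:stable}
Let $X$ be nondegenerate. Assume that $X$ has a.s.\ exactly one zero $\zeta$, and that $\zeta$ is not a.s.\ constant. The following are equivalent.
\begin{enumerate}[(a)]
\item There are i.i.d.\ random monotone operators $A_1,A_2,\dots$ with a.s.\ maximal partial sums, and constants $b_n,r_n>0$, $y_n\in H$, such that
\[
b_n\sum_{k\le n}A_k(y_n+r_n\,\cdot\,)\Rightarrow X.
\]
\item For one of the groups~\eqref{eq:group} and every $k$, the sum of $k$ independent copies of $X$ has the law of $g_kX$.
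\item $X$ has the law~\eqref{eq:LK} where, for one of the groups~\eqref{eq:group} and all $t>0$,
\[
g_t\mM_D=\mM_D,\quad g_tW\sim\sqrt t\,W,\quad tT=g_tT+\int\big(\chi(g_t\sA)-g_t\chi(\sA)\big)d\nu,
\]
and either $\nu=0$ or the Poisson points can be realized as $\sA_i=g_{1/\Gamma_i}\Theta_i$. Here $(\Gamma_i)$ is a unit rate Poisson process on $(0,\infty)$, and the $\Theta_i$ are i.i.d.\ random monotone operators independent of it.
\end{enumerate}
In (a), $r_{kn}/r_n\to k^{-\kappa}$ for every $k$.
\end{theorem}

We call these operators \emph{stable}. Their series is the analogue of the LePage series~\cite{LWZ}. Three classical families appear as their zeros when $d=1$.
\begin{itemize}
\item For $A_k=I-\xi_k$, the zero of the sum is the sample mean. Then $X=I-\zeta$, where $\zeta$ has a stable law.
\item For $A_k=1+N_{[\xi_k,\infty)}$, it is the sample maximum. Then $X=1+N_{[\zeta,\infty)}$, where $\zeta$ has an extreme value law. The Gumbel law corresponds to $\kappa=0$.
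\item For $A_k=\partial|\cdot-\xi_k|$, it is the sample median. Then $X$ is Gaussian and $\zeta$ has one of Smirnov's laws.
\end{itemize}

The last theorem concerns the setting of~\cite{Sal}. For $(x,v)\in\gph\cA$, let $\sigma(x,v)$ be the infimum of the $L^2(\mu)$ norms of its representations. Our moment condition is:
\begin{equation}
\label{eq:V}
\sigma\text{ is bounded on a neighborhood in }\gph\cA\text{ of each point }(x,0)\in\gph\cA.
\end{equation}

\begin{theorem}[Central limit theorem]
\label{th:clt}
Assume that $A$ is integrable, that every $\overline{A_n}$ is a.s.\ maximal, that $Z=Z(\cA)$ is nonempty, and that~\eqref{eq:V} holds.
\begin{enumerate}[(i)]
\item There is a centered Gaussian rigid field $W$ such that $\sqrt n\,\overline{A_n}\Rightarrow N_Z+W$.
\item Let $x_\star\in Z$, let $\varphi\in L^2(\mu;H)$ represent $(x_\star,0)$, and let $r_n>0$ tend to $0$. Put
\[
X_n=\sqrt n\,\overline{A_n}(x_\star+r_n\,\cdot\,),\quad T_n=\sqrt n\,\cA(x_\star+r_n\,\cdot\,),\quad G_n=\frac1{\sqrt n}\sum_{k\le n}\varphi(\xi_k).
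\]
Then $J_{X_n-G_n}(x)-J_{T_n}(x)\to0$ in probability for every $x$. The sequence $X_n$ converges in law if and only if $T_n$ converges to some $T\in\mM$. In that case $X_n\Rightarrow T+G$, where $G$ is a centered Gaussian vector with the covariance of $\varphi$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:clt} requires no differentiability of $\cA$ and no nondegeneracy. The domains may be random, and $x_\star$ may lie on their boundary.

We now examine the assumptions. Nondegeneracy bears only on the limit. It is exactly what is needed to add independent copies of the limit under the usual interior point condition.

\begin{proposition}
$X$ is nondegenerate if and only if $d+1$ independent copies of $X$ satisfy $\bigcap_iD(X_i)\ne\emptyset$ a.s.
\end{proposition}

\begin{proof}
Necessity is clear. For sufficiency we use the leave-one-out argument of~\cite{CC}. By Helly's theorem, the condition holds for any number $N$ of copies. Let
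\[
C_i=\{x:|x|\le1/\eta,\ B(x,\eta)\subset\overline{\dom X_i}\}\subset D(X_i).
\]
For small $\eta>0$, these $N$ compact convex sets intersect with probability at least $1-1/N$. Let $p$ and $p_i$ be the points of least norm of $\bigcap_jC_j$ and $\bigcap_{j\ne i}C_j$, when they exist. If $p$ exists, Helly's theorem gives at most $d+1$ of the $C_j$ whose intersection misses $\{|x|<|p|\}$, and $p_i=p$ for all other indices $i$. By symmetry, $p_N$ exists and lies in $C_N$ with probability at least $1-(d+2)/N$. Since $p_N$ is independent of $X_N$, some deterministic point does at least as well.
\end{proof}

Without nondegeneracy, limits have no structure at all.

\begin{proposition}
Let $d\ge2$, and let $Y$ be any random monotone operator on $\bR^{d-1}$. Then $(x,t)\mapsto Y(x)\times N_{\{0\}}(t)$ satisfies (a) of Theorem~\ref{th:LK}.
\end{proposition}

\begin{proof}
Gaussian monotone operators are infinitely divisible, so it suffices to approximate this operator in law by them. Bounded Lipschitz monotone maps are dense among maximal monotone operators: take Yosida approximations of $(\sA^{-1}+N_{B(0,M)})^{-1}$ with $M$ large. We may therefore assume that $Y=Y_G$, where $G$ is a standard normal variable and $Y_u=\eta I+\sum_i\lambda_i(u)\sB_i$. Here $\eta>0$, the $\sB_i$ are finitely many such maps, and $(\lambda_i)$ is a Lipschitz partition of unity on $\bR$. Put
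\[
X_\eps(x,t)=\big(Y_{t/\eps}(x),\ \eps^{-3}(t-\eps G)\big).
\]
The inner product of an increment of $X_\eps$ with the increment $(\Delta x,\Delta t)$ of its argument is at least $\eta|\Delta x|^2-C\eps^{-1}|\Delta x||\Delta t|+\eps^{-3}|\Delta t|^2$. So $X_\eps$ is a Gaussian monotone operator for small $\eps$. If $(x,t)=J_{X_\eps}(a,b)$, then $t/\eps\to G$ as $\eps\to0$, and hence $(x,t)\to(J_Y(a),0)$.
\end{proof}

Finally, \eqref{eq:V} cannot be replaced by a bound at the zero alone. Let $d=1$ and $A=\partial\big(\omega x+\rho^{-1}(|x|-\rho)_+\big)$, where $\omega$ is a symmetric sign and $\rho$ is independent with density $2t$ on $[0,1]$. Then $\cA(x)=2x$ on $[-1,1]$, and $\omega$ is a bounded representation of $(0,0)$. The points $\sqrt n\,\rho_k$ converge to the Poisson process $(\Gamma_i^{1/2})$, so for $r_n=n^{-1/2}$,
\[
X_n\Rightarrow G+\sum_i\Gamma_i^{-1/2}\,\partial\big(|\cdot|-\Gamma_i^{1/2}\big)_+ .
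\]
This limit is stable with $\beta=\kappa=1/2$. Unlike a real stable variable, it has both a Gaussian part and a Poisson part.

\section{Proofs of the main results}
\label{sec:proof}

For a finite union of balls $U$, define
\[
m_U(\sA)=\int_U\int_U\ps{\sA[x]-\sA[y],x-y}\,dx\,dy
\]
if $U\subset D(\sA)$, and $m_U(\sA)=+\infty$ otherwise. This functional is nonnegative, and additive over maximal sums. By Lemma~\ref{lem:basic}(iii), it is continuous on the open set where it is finite. The next lemma is a monotone counterpart of the Korn--Poincar\'e inequality for functions of bounded deformation~\cite{TS}.

\begin{lemma}
\label{lem:korn}
Let $B\subset U$ be a ball and let $K\subset\inter U$ be compact. There is a constant $C$ such that $|v-(\pi_B\sA)(x)|\le Cm_U(\sA)$ for all $\sA\in\mM$, $x\in K$ and $v\in\sA(x)$.
\end{lemma}

\begin{proof}
Assume that $U\subset D(\sA)$ and that $B$ is centered at $0$. Put $a=\sA[\cdot]$ and $q(x,y)=\ps{a(x)-a(y),x-y}\ge0$. Since $\int_By\,dy=0$ and $\int_Byy^\top dy=cI$ with $c>0$,
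\[
\int_Bq(x,y)\,y\,dy=-c\,a(x)-\int_B\ps{a(y),x-y}\,y\,dy.
\]
The last term is affine in $x$. So $\|a-\ell\|_{L^1(U)}\le Cm_U(\sA)$ for some affine map $\ell$. Write $\ell=R+E$ with $R\in\cR$ and $E$ a symmetric matrix. Then
\[
\int_U\int_U|\ps{E(x-y),x-y}|\,dx\,dy\le m_U(\sA)+C\|a-\ell\|_{L^1(U)}.
\]
The left side is a norm on symmetric matrices, so $\|a-R\|_{L^1(U)}\le Cm_U(\sA)$. Since $\pi_Ba-R=\pi_B(a-R)$ and $\pi_B$ is bounded on $L^1(B)$, the same estimate holds for $a'=a-\pi_Ba$.

Choose $\eta>0$ with $K+B(0,\eta)\subset U$, and put $v'=v-(\pi_Ba)(x)$. For $|z|\le\eta$, monotonicity gives $\ps{v',z}\le\eta|a'(x+z)|$. Integrating over the half ball where $\ps{v',z}\ge0$ yields $|v'|\le C\|a'\|_{L^1(U)}$.
\end{proof}

In the next two lemmas, $S_n\Rightarrow X$ as in Theorem~\ref{th:LK}(a) with $X$ nondegenerate, except that $k_n\ge1$ need not tend to infinity. Put $\nu_n=k_n\Law(A_{n,1})$. For $\eps\in(0,1/10)$, choose a ball $B_\eps$, with center $o_\eps$, such that $\bP(B_\eps\subset D(X))>1-\eps$.

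\begin{lemma}
\label{lem:tight}
\begin{enumerate}[(i)]
\item If $\bP(U\subset D(X))>0$, then $\int1\wedge m_U\,d\nu_n$ is bounded.
\item For $p=\pi_{B_\eps}$, the sequences $\int1\wedge|p|^2d\nu_n$ and $\int p\,1_{|p|\le1}\,d\nu_n$ are bounded.
\item There is a compact set $\cK_\eps\subset\{\sA:o_\eps\in D(\sA)\}$ with $\limsup_n\nu_n(\cK_\eps^c)\le c\eps$, where $c$ depends only on $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t>0$, the function $e^{-tm_U}$ is lower semicontinuous and multiplicative. Using $1-a\le-\log a$, we get
\begin{equation}
\label{eq:laplace}
\limsup_n\int(1-e^{-tm_U})\,d\nu_n\le-\log\bE e^{-tm_U(X)}.
\end{equation}
This proves (i).

For some $M$ and all large $n$, $S_n$ lies in the open set $\{B_\eps\subset D(\sA),\,|p(\sA)|<M\}$ with probability at least $1-\eps$. On this event $p(S_n)=\sum_kp(A_{n,k})$. So the characteristic function $\phi_n$ of $p(A_{n,1})$ satisfies $|\phi_n^{k_n}-1|\le3\eps$ on the ball $|\theta|\le\theta_0:=\eps/M$. By continuity, $\phi_n=\exp(k_n^{-1}\operatorname{Log}\phi_n^{k_n})$ on this ball, and therefore
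\[
\Big|\int(e^{i\ps{\theta,p}}-1)\,d\nu_n\Big|=k_n|\phi_n(\theta)-1|\le7\eps .
\]
Averaging the real part over the ball gives
\begin{equation}
\label{eq:trunc}
\int1\wedge(\theta_0|p|)^2\,d\nu_n\le c\eps .
\end{equation}
Since $|\sin\ps{\theta,p}-\ps{\theta,p}1_{|p|\le1}|\le C(1\wedge|p|^2)$, the imaginary part completes the proof of (ii).

For $U=B_\eps$ and small $t$, the right side of~\eqref{eq:laplace} is at most $2\eps$. Hence $\limsup_n\nu_n(m_{B_\eps}>1/t)\le4\eps$. By Lemma~\ref{lem:korn}, the operators with $m_{B_\eps}\le1/t$ and $|p|\le1/\theta_0$ are bounded by some $M'$ on a smaller ball $B'$ centered at $o_\eps$. In view of~\eqref{eq:trunc} and (M4), we can take $\cK_\eps=\{\sA:|\sA[x]|\le M'\text{ for all }x\in B'\}$.
\end{proof}

Let $D$ be the convex hull of the open set $D_0=\{x:\bP(x\in D(X))>0\}$. Almost surely, $D(X)$ contains no rational point outside $D_0$, so $X\in\mM_D$. Let $B$ and $\chi$ be the ball and the truncation attached to $D$.

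\begin{lemma}
\label{lem:bounds}
For every compact $K\subset D$,
\[
\sup_n\Big(\int\big(1\wedge\|\sA-\chi(\sA)\|_K+|\chi|^2\big)\,d\nu_n+\Big|\int\chi\,d\nu_n\Big|\Big)<\infty .
\]
\end{lemma}

\begin{proof}
Put $B_*=B_{1/20}$ and $p=\pi_{B_*}$. Let $x\in D_0$, and choose a ball $B^x$ centered at $x$ that lies in $D(X)$ with positive probability. For small $\eps$, each of $U=B^x\cup B_\eps$ and $U'=B_\eps\cup B_*$ also lies in $D(X)$ with positive probability. Lemma~\ref{lem:korn} gives $|\sA[x]-(\pi_{B_\eps}\sA)(x)|\le Cm_U(\sA)$. Applied to the two balls of $U'$, it gives $|\pi_{B_\eps}\sA-p(\sA)|\le Cm_{U'}(\sA)$. By Lemma~\ref{lem:tight}(i), $\int1\wedge|\sA[x]-p(\sA)(x)|\,d\nu_n$ is bounded.

The set $K$ is interior to the convex hull of finitely many points of $D_0$. Lemma~\ref{lem:basic}(i), applied to $\sA-p(\sA)$, shows that $\int1\wedge\|\sA-p(\sA)\|_K\,d\nu_n$ is bounded. Together with Lemma~\ref{lem:tight}(ii), this implies that, outside a set of bounded $\nu_n$-measure, $|p(\sA)|\le1$ and $\|\sA-p(\sA)\|_B+\|p(\sA)\|_B\le1$. For such $\sA$,
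\[
|\chi(\sA)-p(\sA)|=|\pi_B(\sA[\cdot]-p(\sA))|\le C\|\sA-p(\sA)\|_B .
\]
Since $\chi$ is bounded, the three estimates pass from $p$ to $\chi$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{th:LK}}

Condition (c) implies (b), by adding $k$ copies of $X^{1/k}$, and (b) implies (a). Assume (a). We construct a triple, passing to subsequences freely.

\paragraph{The L\'evy measure.}
Replace each summand $\sA$ by $\sA+N_{\overline D}$ if $D(\sA)\cap D\ne\emptyset$, and by $N_{\overline D}$ otherwise. By Lemma~\ref{lem:tight}(iii), the second case has $\nu_n$-measure tending to $0$. In the first case the values on $D$ do not change. We keep the notation $A_{n,k}$ and $\nu_n$. Now $\nu_n$ lives on $\mM_D$ and Lemma~\ref{lem:bounds} still holds. So does Lemma~\ref{lem:tight}(iii), with the compact set $\cK_\eps+N_{\overline D}\subset\mM_D$. For every finite set $F\subset D$ of generic points,
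\begin{equation}
\label{eq:fidi}
\sum_kA_{n,k}|_F\Rightarrow X|_F\quad\text{in }\hat H^F .
\end{equation}

Exhaust $D$ by compact convex sets with $B\subset\inter K_1$ and $K_j\subset\inter K_{j+1}$. Put
\[
w(\sA)=\sum_jc_j\int_{K_j}1\wedge|\sA[x]|^2\,dx .
\]
By Lemma~\ref{lem:bounds}, we can choose $c_j>0$ so that $\sum_jc_j\operatorname{vol}(K_j)\le1$ and $\sup_n\int w\,d\nu_n<\infty$. The function $w$ is continuous on $\mM_D$ and vanishes only at $N_{\overline D}$. The measures $w\nu_n$ are bounded and tight, so we may assume that they converge weakly. Let $\nu$ be the limit, restricted to $\{w>0\}$ and divided by $w$. The portmanteau theorem gives~\eqref{eq:L1}, whose integrand is lower semicontinuous. It also gives $\nu\{o_\eps\notin D(\sA)\}\le c\eps$, hence~\eqref{eq:L2}.

If $w(\sA_n)\to0$, a subsequence tends to $0$ a.e.\ on $D$, hence locally uniformly by Lemma~\ref{lem:basic}(i). We can therefore choose $\delta_j\downarrow0$ such that $\nu(w=\delta_j)=0$ and
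\begin{equation}
\label{eq:small}
w(\sA)\le\delta_j\quad\text{implies}\quad\|\sA\|_{K_j}\le1/j .
\end{equation}
On each set $\cB_j=\{w>\delta_j\}$, the measures $\nu_n$ converge weakly to $\nu$.

\paragraph{The deterministic and Gaussian parts.}
For generic $x\in\inter K_j$, let
\[
T_{n,j}(x)=\int\chi(\sA)(x)\,d\nu_n+\int_{\cB_j^c}\big(\sA[x]-\chi(\sA)(x)\big)d\nu_n,\quad Q_{n,j}=\int_{\cB_j^c}\chi\otimes\chi\,d\nu_n .
\]
The maps $T_{n,j}$ are monotone. By Lemma~\ref{lem:bounds} and~\eqref{eq:small}, they are bounded uniformly in $n$ and $x$. Using (M4) and Lemma~\ref{lem:basic}(ii)--(iii), we may assume that $T_{n,j}\to T_j$ a.e.\ on $K_j$ and $Q_{n,j}\to Q_j$, for every $j$. For $l>j$ and a.e.\ $x\in K_j$,
\[
T_j(x)-T_l(x)=\int_{\cB_l\setminus\cB_j}\big(\sA[x]-\chi(\sA)(x)\big)\,d\nu .
\]
By~\eqref{eq:L1}, $T_l$ converges a.e.\ on $D$ to a monotone map. Let $T$ be its extension with $D(T)=D$. The $Q_j$ decrease to a covariance $Q$. Let $\tilde X$ be the operator~\eqref{eq:LK} with triple $(T,Q,\nu)$.

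\paragraph{Identification of the limit.}
Fix a finite set $F\subset D$ of generic points at which the above convergences hold, and fix $j$ with $F\subset\inter K_j$. For $\theta\in H^F$, write $\theta\cdot\sA=\sum_{x\in F}\ps{\theta_x,\sA[x]}$, and let $Q(\theta)$ be the variance of this linear form under $Q$.

Let $l\ge j$, $a=\theta\cdot\chi(\sA)$ and $b=\theta\cdot\sA-a$. By~\eqref{eq:small}, $|a|+|b|\le C/l$ almost everywhere on $\cB_l^c$. There,
\[
\big|e^{i(a+b)}-1-i(a+b)+a^2/2\big|\le C(a^2+|b|)/l .
\]
Lemma~\ref{lem:bounds} now gives, uniformly in $n$,
\[
\int_{\cB_l^c}(e^{i\theta\cdot\sA}-1)\,d\nu_n=i\theta\cdot T_{n,l}-i\int_{\cB_l}\theta\cdot\chi\,d\nu_n-\tfrac12Q_{n,l}(\theta)+O(1/l).
\]
Add the integral over $\cB_l\setminus\cB_j$, let $n\to\infty$, and then let $l\to\infty$. We find that $\int_{\cB_j^c}(e^{i\theta\cdot\sA}-1)\,d\nu_n$ tends to
\[
\Psi(\theta)=i\theta\cdot T-\tfrac12Q(\theta)+\int_{\cB_j^c}(e^{i\theta\cdot\sA}-1-i\theta\cdot\chi)\,d\nu-i\int_{\cB_j}\theta\cdot\chi\,d\nu .
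\]

Split the sum in~\eqref{eq:fidi} as $S_n'+S_n''$, where $S''_n$ collects the summands that lie in $\cB_j$. For a continuous function $f$ on $\hat H^F$, conditioning on their number gives
\begin{align*}
\bE\big[e^{i\ps{\theta,S_n'}}f(S_n'')\big]=\sum_{p\le k_n}&\binom{k_n}{p}k_n^{-p}\int_{\cB_j^p}f\Big(\sum_{q\le p}\sA_q|_F\Big)d\nu_n^{\otimes p}\\
&\times\Big(\frac1{k_n}\int_{\cB_j^c}e^{i\theta\cdot\sA}\,d\nu_n\Big)^{k_n-p}.
\end{align*}
By~\eqref{eq:L2}, $\nu^{\otimes p}$-a.e.\ tuple in $\cB_j^p$ satisfies $\bigcap_qD(\sA_q)\ne\emptyset$. So the first integrand is $\nu^{\otimes p}$-a.e.\ continuous by Lemma~\ref{lem:basic}(iv). The terms are dominated by $C^{p+1}/p!$, and the expression converges to
\[
e^{\Psi(\theta)}\sum_{p\ge0}\frac{e^{-\nu(\cB_j)}}{p!}\int_{\cB_j^p}f\Big(\sum_{q\le p}\sA_q|_F\Big)d\nu^{\otimes p}.
\]
Thus $(S_n',S_n'')$ converges in $H^F\times\hat H^F$ to an independent pair. Its second member is the sum of the Poisson points that lie in $\cB_j$, and its first member is the rest of~\eqref{eq:LK}, both evaluated on $F$. Addition is continuous on $H^F\times\hat H^F$, so $X|_F\sim\tilde X|_F$. Both operators lie in $\mM_D$, hence $X\sim\tilde X$. This proves (c).

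\paragraph{Uniqueness.}
By~\eqref{eq:dom}, the law of $X$ determines $D$. Given two triples, let $F\subset D$ be a finite set of points generic for both. Let $\mathcal N_F$ be the set of operators that are infinite at some point of $F$. Then $\bP(X|_F\in H^F)=e^{-\nu(\mathcal N_F)}>0$. Conditionally on this event, $X|_F$ is an infinitely divisible vector. Its Gaussian part is $W|_F$, and its L\'evy measure is the image $\nu_F$ of $\nu$ on $H^F\setminus\{0\}$.

By Euclidean uniqueness, the two triples have the same $Q$, $\nu_F$ and $\nu(\mathcal N_F)$, for all such $F$. Inclusion--exclusion over the infinite coordinates then determines the image of $\nu$ on $\hat H^F\setminus\{0\}$. This determines $\nu$ on each set $\{|\sA[x]|>\delta\}$ with $x\in D$ generic and $\delta>0$, since these sets have finite measure. Countably many of them cover $\mM_D\setminus\{N_{\overline D}\}$, so $\nu$ is unique. The conditional law of $X|_F$ now determines $T|_F$, and hence $T$.

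\paragraph{The Gaussian case.}
By uniqueness, all subsequences lead to the same $\nu$. Condition~\eqref{eq:negl} says that $\nu_n(|\sA[x]|>\delta)\to0$ for all $\delta>0$ and a.e.\ $x\in D$. If $\nu=0$, this follows from $\nu_n(\cB_j)\to0$ and~\eqref{eq:small}. Conversely, the sets $\{|\sA[x]|>\delta\}$ are open, so~\eqref{eq:negl} makes them $\nu$-null, and $\nu=0$. \qed

\subsection{Proof of Theorem~\ref{th:stable}}

Let $\cG$ be the group of maps $g\sA=b\,\sA(y+r\,\cdot\,)$ with $b,r>0$ and $y\in H$. If $X$ has the triple $(T,Q,\nu)$, then~\eqref{eq:LK} shows that $gX$ has the triple
\begin{equation}
\label{eq:transform}
\Big(gT+\int\big(\chi'(g\sA)-g\chi(\sA)\big)d\nu,\ \operatorname{Cov}(gW),\ g_*\nu\Big),
\end{equation}
where $\chi'$ and the ball $B'$ are attached to $D(gT)$. The integral converges: the integrand is bounded, and outside a set of finite measure it is the projection $\pi_{B'}$ of $g(\sA-\chi(\sA))$. In particular $(gX)^t\sim g(X^t)$.

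Condition (b) implies (a): take $A_k\sim X$ and normalize by $g_n^{-1}$. Assume (a), and call $X_n$ the normalized sum. By Theorem~\ref{th:LK}, $X$ has a triple.

\paragraph{Convergence of types.}
Fix $k$. Put $\lambda_n=b_{kn}/b_n$, $\rho_n=r_{kn}/r_n$ and $e_n=(y_{kn}-y_n)/r_n$. Then
\[
X_{kn}=\lambda_nX_n^{(k)}(e_n+\rho_n\,\cdot\,),
\]
where $X_n^{(k)}$ is a sum of $k$ independent copies of $X_n$. Lemma~\ref{lem:basic}(iv) shows that $X_n^{(k)}\Rightarrow X^k$. It also shows that
\begin{equation}
\label{eq:supp}
\sA\in\mM^\circ\cap\operatorname{supp}\Law(X)\quad\text{implies}\quad k\sA\in\operatorname{supp}\Law(X^k).
\end{equation}
Let $\zeta_n=X_n^{-1}[0]$. By Lemma~\ref{lem:basic}(v), $\zeta_n\Rightarrow\zeta$. When $\zeta_{kn}$ is finite, $e_n+\rho_n\zeta_{kn}$ is a zero of $X_n^{(k)}$. By~\eqref{eq:supp} and Lemma~\ref{lem:basic}(v), all zeros of $X_n^{(k)}$ lie in a fixed ball with probability bounded away from $0$, for large $n$. Hence $|e_n|=O(1+\rho_n)$. We now exclude degenerate behavior of $\rho_n$ and $\lambda_n$ along subsequences.

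Suppose $\rho_n\to0$. We may assume that $e_n\to z$, and then $0\in X^k(z)$ a.s. This is a closed condition, so~\eqref{eq:supp} gives $\zeta=z$ a.s., a contradiction.

Suppose $\rho_n\to\infty$. We may assume that $-e_n/\rho_n\to z$. The operator $X_{kn}$ is a sum of $k$ independent copies of $Y_n=\lambda_nX_n(e_n+\rho_n\,\cdot\,)$. By Lemma~\ref{lem:tight}(iii) with $k_n=k$, a subsequence of $Y_n$ converges in law to a nondegenerate $Y$. By Lemma~\ref{lem:basic}(iv), $X$ has the law of a sum of $k$ copies of $Y$. The zero $(\zeta_n-e_n)/\rho_n$ of $Y_n$ tends to $z$ in probability, so $0\in Y(z)$ a.s. Again $\zeta=z$ a.s., a contradiction.

We may thus assume that $e_n\to z$ and $\rho_n\to\rho\in(0,\infty)$. We may also assume that $(\lambda_n^{-1}X_{kn},X_{kn})\Rightarrow(X',X'')$, where $X'\sim X^k(z+\rho\,\cdot\,)$ and $X''\sim X$. If $\lambda_n\to0$, then $X''$ vanishes on $D(X')$ by Lemma~\ref{lem:basic}, although it has only one zero.

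If $\lambda_n\to\infty$, then $X'$ vanishes on $D(X'')$. As $X''$ is nondegenerate, for every $\eps>0$ there are two distinct generic points $x$ with $\bP(X^k[x]=0)>1-\eps$. Conditioning on all summands but one shows that $X[x]$ has an atom $a\in H$ of mass greater than $1-\eps$. Necessarily $ka=0$ once $(1-\eps)^k>\eps$. So $X$ has two zeros with positive probability, a contradiction.

Hence $(\lambda_n,e_n,\rho_n)$ is relatively compact in $\cG$, and each cluster point $g$ satisfies $X\sim gX^k$. Since $\cG$ commutes with the powers, for every positive rational $t$ there is $g_t\in\cG$ with $X^t\sim g_tX$.

\paragraph{The group.}
We claim that $h_nX\Rightarrow X$, with $h_n\in\cG$, forces $h_n$ to tend to the identity. Let $(b'_n,y'_n,r'_n)$ be its parameters. By Lemma~\ref{lem:basic}(v), $(\zeta-y'_n)/r'_n\Rightarrow\zeta$, so $r'_n\to1$ and $y'_n\to0$ by the classical convergence of types theorem. Take a generic $x$ such that $V=\log|X[x]|$ is finite with positive probability. Then $V_n=\log|X[y'_n+r'_nx]|$ tends to $V$ a.s., while $V_n+\log b'_n\Rightarrow V$ in $[-\infty,\infty]$. This forces $b'_n\to1$, and proves the claim.

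The claim shows that $g_t$ is unique, so $g_{st}=g_sg_t$. Since $X^t\Rightarrow X$ as $t\to1$, it also shows that $g_t$ is continuous at $1$. The two positive parameters of $g_t$ are thus powers $t^\beta$ and $t^\kappa$. The translation parameter satisfies
\[
y_{st}=y_t+t^\kappa y_s=y_s+s^\kappa y_t .
\]
Hence $y_t=(1-t^\kappa)e$ if $\kappa\ne0$, and $y_t=e\log t$ if $\kappa=0$. This is~\eqref{eq:group}, and (b) holds. The only cluster point above is $g_k^{-1}$, so $r_{kn}/r_n\to k^{-\kappa}$.

\paragraph{Equivalence of (b) and (c).}
Under (b), $X$ is infinitely divisible, and $X^t\sim g_tX$ for rational $t$, hence for all $t>0$ by continuity. By~\eqref{eq:transform} and uniqueness, this identity is equivalent to the three displayed conditions of (c) together with $(g_t)_*\nu=t\nu$. It remains to show, for $\nu\ne0$, that this last condition is equivalent to
\begin{equation}
\label{eq:polar}
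\nu=\int_0^\infty(g_{1/s})_*\varrho\;ds\quad\text{for a probability measure }\varrho=\Law(\Theta_1).
\end{equation}
This is a polar decomposition, as in~\cite{EM}. A change of variable shows that~\eqref{eq:polar} implies $(g_t)_*\nu=t\nu$. Conversely, take a bounded $\nu$-integrable function $w>0$ and put $I_t(\sA)=\int_0^tw(g_s\sA)\,ds/s$. Then $\int I_1\,d\nu=\int w\,d\nu<\infty$ and $I_1(g_t\sA)=I_t(\sA)$, and $I_\infty$ is invariant. So $u=we^{-I_1}/(1-e^{-I_\infty})$ satisfies $\int_0^\infty u(g_s\sA)\,ds/s=1$ for a.e.\ $\sA$. Since $(g_{1/s})_*(u\nu)=s^{-1}(u\circ g_s)\nu$, the identity in~\eqref{eq:polar} holds for the $\sigma$-finite measure $u\nu$. Split this measure into finite measures $\varrho_j$. Replacing $\varrho_j$ by $c_j(g_{1/c_j})_*\varrho_j$ does not change the integral, and suitable $c_j>0$ make the total mass equal to $1$. \qed

\subsection{Proof of Theorem~\ref{th:clt}}

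Here the limit may have a flat domain, so we cannot use generic points. The following lemma takes their place. It shows that the noise needs to be identified only along the domain.

\begin{lemma}
\label{lem:ident}
Let $T\in\mM$ and $C=\overline{\dom T}$, and let $L$ be the linear span of $C-C$. Let $Y_n$ be random monotone operators, and let $c:C\to[0,\infty)$ be locally bounded. Assume the following for every $(u,v)\in\gph T$.
\begin{enumerate}[(a)]
\item There are $u_n\to u$ and random $V_n\in Y_n(u_n)$ with $\limsup_n\bE|V_n-v|^2\le c(u)$.
\item If $u\in\ri C$, there are $u_n\to u$ and a tight sequence $V_n\in Y_n(u_n)$ such that $P_L(V_n-v)\to0$ in probability.
\end{enumerate}
Then $Y_n\to T$ in probability.
\end{lemma}

\begin{proof}
By (a) and (M4), $(Y_n)$ is tight. Let $Y$ be a subsequential limit in law, taken jointly with limits of the countably many sequences $V_n$ used below.

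For $z\in\mathbb Q^d$ and $j\ge1$, apply (a) to $u^j=J_{T/j}(z)$ and $v^j=j(z-u^j)$. In the limit, we obtain $V^j\in Y(u^j)$ with $\bE|V^j-v^j|^2\le c(u^j)$. Since $u^j\to P_Cz$, these second moments are bounded, so $V^j/j\to z-P_Cz$ a.s. For $(a,b)\in\gph Y$, divide the inequality $\ps{b-V^j,a-u^j}\ge0$ by $j$ and let $j\to\infty$. This gives $\ps{z-P_Cz,a-P_Cz}\le0$. Letting $z\to a$ shows that $a\in C$.

Hence $\dom Y\subset C$, and by maximality the values of $Y$ are invariant under translation by $L^\perp$. Apply (b) to a countable dense subset of $\{(u,v)\in\gph T:u\in\ri C\}$. We get $T(u)\subset Y(u)$ on $\ri C$, so $Y=T$ by Lemma~\ref{lem:basic}(ii).
\end{proof}

\paragraph{Proof of (i).}
Let $L$ be the span of $Z-Z$. For $x\in Z$, choose a square integrable representation $\varphi_x$ of $(x,0)$. For $x,y\in Z$, the function $\ps{\varphi_x-\varphi_y,x-y}$ is nonnegative with mean $0$, so it vanishes a.e.

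Let $z_0,\dots,z_p\in Z$ be an affine basis of the affine hull of $Z$. Define a random matrix $S$ by $S(z_i-z_0)=P_L(\varphi_{z_i}-\varphi_{z_0})$ and $S=0$ on $L^\perp$. Its quadratic form vanishes at every $z_i-z_j$, so $S$ is skew-symmetric. Thus $R(x)=\varphi_{z_0}+S(x-z_0)$ is a centered, square integrable rigid field. For $x\in Z$, the vector $\varphi_x-R(x)$ is a.e.\ orthogonal to every $x-z_i$, hence to $L$.

Put $W_n=n^{-1/2}\sum_{k\le n}R(\xi_k)$ and $Y_n=\sqrt n\,\overline{A_n}-W_n$. We apply Lemma~\ref{lem:ident} with $T=N_Z$. Condition (b) holds with $u_n=u$ and $V_n=n^{-1/2}\sum_k(\varphi_u-R(u))(\xi_k)$, since $v\in L^\perp$.

For (a), note that $\sqrt n\,\cA\to N_Z$ by (M1). So $(u,v)$ is a limit of points $(u_n,v_n)\in\gph(\sqrt n\,\cA)$. By~\eqref{eq:V}, the pairs $(u_n,v_n/\sqrt n)$ have representations $\varphi_n$ whose $L^2$ norms are eventually bounded by a locally bounded function of $u$. Then $V_n=n^{-1/2}\sum_k(\varphi_n-R(u_n))(\xi_k)$ has mean $v_n$ and satisfies (a). Hence $Y_n\to N_Z$ in probability, and the central limit theorem for $W_n$ concludes the proof.

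\paragraph{Proof of (ii).}
Since $0\in T_n(0)$, the sequence $(T_n)$ is relatively compact. For the first claim, it suffices to show that $Y_n=X_n-G_n$ tends to $T$ in probability along any subsequence on which $T_n\to T$. All indices below run through this subsequence, and $C$, $L$ are as in Lemma~\ref{lem:ident}.

Let $(u,v)\in\gph T$, and take $(u_n,v_n)\in\gph T_n$ converging to it. For large $n$, the pair $(x_\star+r_nu_n,v_n/\sqrt n)$ has a representation $\varphi+\psi_n$ with $\|\psi_n\|_2\le M$, where $M$ does not depend on $(u,v)$. The vector $V_n=n^{-1/2}\sum_k\psi_n(\xi_k)$ lies in $Y_n(u_n)$ and has mean $v_n$, so it satisfies (a). Condition (b) will follow from
\begin{equation}
\label{eq:tangent}
\|P_L\psi_n\|_2\to0\quad\text{if }u\in\ri C .
\end{equation}

To prove~\eqref{eq:tangent}, we compare different scales, in the spirit of the monotone convergence argument of~\cite{Nie}. Let $(u',v')\in\gph T$, with corresponding sequences $u'_m,v'_m,\psi'_m$. By monotonicity, $a_m=\ps{\psi'_m,u'_m}$ is nonnegative. It is square integrable, and its mean $\ps{v'_m,u'_m}/\sqrt m$ tends to $0$. Monotonicity also gives $\ps{\psi'_m-\psi_n,r_mu'_m-r_nu_n}\ge0$, whence
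\[
\ps{\psi_n,u'}\le a_m+|u'-u'_m||\psi_n|+\frac{r_n}{r_m}|u_n|\big(|\psi_n|+|\psi'_m|\big).
\]
Using this bound for two indices $m$ and $l$, we obtain
\[
\limsup_n\|\ps{\psi_n,u'}_+\|_2\le\|a_m\wedge a_l\|_2+M\big(|u'-u'_m|+|u'-u'_l|\big).
\]
Let $l\to\infty$, using dominated convergence, and then let $m\to\infty$. This shows that $\|\ps{\psi_n,u'}_+\|_2\to0$. Moreover $\ps{\psi_n,-u}\le|\psi_n||u_n-u|$, because $\ps{\psi_n,u_n}\ge0$. Hence $\|\ps{\psi_n,u'-u}_+\|_2\to0$ for every $u'\in\dom T$. If $u\in\ri C$, the vectors $u'-u$ fill a neighborhood of $0$ in $L$, and~\eqref{eq:tangent} follows. Lemma~\ref{lem:ident} gives $Y_n\to T$.

The cluster laws of $X_n$ are therefore the laws of $T+G$, where $T$ is a cluster point of $T_n$. The law of $T+G$ determines the convolution $x\mapsto\bE J_T(x-G)$. This determines the tempered distribution $J_T$, since a Gaussian characteristic function has no zero. So $X_n$ converges in law exactly when $T_n$ converges. \qed

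\section{Application to empirical risk minimization}
\label{sec:erm}

Limit theorems for operators pass to their zeros. Let $x_n$ be random vectors with $x_n\in Z(\overline{A_n})$ whenever this set is nonempty.

\begin{corollary}
\label{cor:zero}
If $b_n\overline{A_n}(y_n+r_n\,\cdot\,)\Rightarrow X$ in $\mM$ and $X$ has a.s.\ exactly one zero $\zeta$, then $\bP(Z(\overline{A_n})\ne\emptyset)\to1$ and $(x_n-y_n)/r_n\Rightarrow\zeta$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:basic}(v) and Skorokhod's representation, the rescaled zero sets are nonempty with probability tending to $1$, their diameters tend to $0$ in probability, and their points of least norm converge in law to $\zeta$.
\end{proof}

\subsection{Unregularized empirical risk minimization}

Let $f$ be a normal convex integrand and $A(s)=\partial f(s,\cdot)$. The value $+\infty$ is allowed, so $f$ may encode random constraints. Assume that $\overline{A_n}$ is a.s.\ maximal. Its zeros are then the minimizers of $\overline{f_n}=\frac1n\sum_kf(\xi_k,\cdot)$.

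The usual way to find their limit law is to rescale $\overline{f_n}$ so that it epi-converges in law to a convex process with a unique minimizer~\cite{Kni98,Kni01,Che}. By Attouch's theorem~\cite[Theorem 12.35]{RW}, the subdifferentials then converge in law. The next result describes every nondegenerate outcome of this method for i.i.d.\ data and scalar rates, with no moment assumption.

\begin{corollary}
In Corollary~\ref{cor:zero}, assume that $A=\partial f$, that $X$ is nondegenerate, and that $\zeta$ is not a.s.\ constant. Then $X$ is stable. In Theorem~\ref{th:stable}(c), $W$ is a constant Gaussian field and the $\Theta_i$ are subdifferentials.
\end{corollary}

\begin{proof}
Theorem~\ref{th:stable} applies. In the proof of Theorem~\ref{th:LK}, the measures $\nu_n$ are carried by the closed set of subdifferentials, hence so are $\nu$ and the law of $\Theta_1$. By the divergence theorem, gradients are orthogonal in $L^2(B;H)$ to the rigid fields that vanish at the center of $B$. So $\chi(\sA)$ is a constant field for every subdifferential $\sA\in\cB_j^c$, and $Q$ is carried by the constant fields.
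\end{proof}

\subsection{Empirical risk minimization with structured regularization}

Consider, as in~\cite{Sal}, the problem $\min_x\bE f(\xi,x)+h(Lx)$, where $h$ is closed, proper and convex and $L$ is a matrix. Its primal--dual solutions are the zeros of the mean of
\[
A(s)(x,y)=\big(\partial f(s,x)+L^\top y\big)\times\big(\partial h^*(y)-Lx\big),
\]
which is in general not a subdifferential. Let $z_\star=(x_\star,y_\star)$ be such a solution, and let $z_n$ be a primal--dual solution of the empirical problem whenever one exists.

\begin{corollary}
Assume that $\bE f(\xi,x)^2<\infty$ for every $x$. Let $r_n\to0$, and assume that there is a continuous map $\Lambda$ such that
\[
r_n^{-1}\big(\cA^{-1}[v/\sqrt n]-z_\star\big)\to\Lambda(v)\quad\text{for a.e.\ }v .
\]
Then $(z_n-z_\star)/r_n\Rightarrow\Lambda(G,0)$. Here $G$ is centered Gaussian, with the covariance of any selection of $\partial f(\xi,x_\star)$ whose mean is $-L^\top y_\star$.
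\end{corollary}

\begin{proof}
It is shown in~\cite[Section 5.2]{Sal} that $A$ is integrable and that $\overline{A_n}$ is a.s.\ maximal. By convexity, the subgradients of $f(s,\cdot)$ on a bounded set are bounded by a constant times the maximum of $|f(s,\cdot)|$ over finitely many points. The second component of a representation can be replaced by its mean. So~\eqref{eq:V} holds.

The map $\Lambda$ is continuous and monotone, hence maximal. By Lemma~\ref{lem:basic}(iii), the assumption means that $T_n^{-1}\to\Lambda$. Theorem~\ref{th:clt} gives $X_n\Rightarrow\Lambda^{-1}+(G,0)$. The only zero of this limit is $\Lambda(-G,0)\sim\Lambda(G,0)$, and Corollary~\ref{cor:zero} applies.
\end{proof}

For $r_n=n^{-1/2}$, the map $\Lambda$ is the directional derivative of the solution map of the expected problem. Neither the loss, nor the risk, nor the regularizer has to be differentiable.

\section{Conclusion}
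\label{sec:ccl}

In finite dimension, random monotone operators do have a universal distribution: a deterministic operator plus a Gaussian rigid field. Every other nondegenerate limit adds a Poisson series to it. Two problems remain. One is to describe the exact domain of attraction of each stable operator. The other is to extend the classification to the separable Hilbert spaces of~\cite{Sal}. Our proofs do not reach that case, because both (M4) and Lemma~\ref{lem:korn} use finite dimension.

\end{document}
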